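\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tnabla}{\widetilde{\nabla}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\res}{res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Making the Gradient Small with a Biased Stochastic Oracle\\ Can Cost a Power of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
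\maketitle

\begin{abstract}
We study how many calls of a stochastic gradient oracle with bias $\delta$ and variance $\sigma^2$ are needed to find a point with gradient norm $\e$ for a smooth convex function in high dimension. Without bias, the statistical part of the cost is $\sigma^2/\e^2$ up to logarithms. We show that a bias proportional to $\e$ increases it polynomially. Let $\delta\le\e/2$, let the condition number $\kappa$ exceed an absolute constant, and let the noise be large enough for the statistical term to dominate. Then the optimal number of calls is, up to constant factors,
\[
\frac{\sigma^2}{\e^2}\,\log^2\!\kappa\cdot\kappa^{\Theta(\delta^2/\e^2)},
\]
with the exponent between $\delta^2/(100\e^2)$ and $2\delta^2/\e^2$. The lower bound holds for all randomized methods that receive one fresh gradient sample per call, even for strongly convex functions and bounded noise. The upper bound is attained by a multistage proximal point method.

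We apply these results to smooth strongly convex decentralized optimization with a biased dual oracle. A nearly optimal number of communication rounds turns out to be compatible with a bias that does not depend on the network. For this class of problems and a fixed confidence level, this refutes a hypothesis of Gorbunov, Dvinskikh and Gasnikov on the admissible noise level.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\text{find } x\in\R^n \text{ such that } \|\nabla\psi(x)\|_2\le\e,
\end{equation}
where $\psi$ is convex and smooth. The gradient is available only through a random vector $\tnabla\psi(x,\xi)$ with
\begin{equation}\label{eq:oracle}
\left\|\EE_\xi[\tnabla\psi(x,\xi)]-\nabla\psi(x)\right\|_2\le\delta,\qquad
\EE_\xi\left\|\tnabla\psi(x,\xi)-\EE_\xi[\tnabla\psi(x,\xi)]\right\|_2^2\le\sigma^2 .
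\end{equation}
Problem \eqref{eq:problem} is basic for dual methods. If $\psi$ is the dual function of a problem with affine constraints, then its gradient at a multiplier is the constraint violation of the corresponding primal point \cite{nesterov2012,gdg}. In decentralized optimization it measures the disagreement between the nodes. A dual gradient is the solution of an auxiliary problem, so sampling produces variance and solving that problem inexactly produces bias.

For exact gradients the complexity of \eqref{eq:problem} is known \cite{carmon2,kimfessler,lan}. For an unbiased stochastic oracle, Allen-Zhu \cite{allenzhu} introduced recursive regularization, and Foster et al.\ \cite{foster} used it to show that the complexity equals the deterministic one plus $\sigma^2/\e^2$, up to logarithms. In particular, the statistical term is almost independent of the conditioning of $\psi$. The technique extends to monotone operators \cite{chenluo,leekim}. Statistical limits without smoothness are studied in \cite{areces}.

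Biased gradients have been analyzed mainly for other criteria. For the objective gap and the distance to the solution, the bias and the variance contribute separate terms to the error \cite{daspremont,dgn,dvurechensky,vasin}; see \cite{gaucher} for a recent account. Biased oracles for non-convex problems are considered in \cite{ajalloeian,shyam}. One might therefore expect that in \eqref{eq:problem} a bias equal to a small fraction of $\e$ costs only a constant factor.

The work closest to ours is that of Gorbunov, Dvinskikh and Gasnikov \cite{gdg}, who apply \eqref{eq:problem}--\eqref{eq:oracle} to dual problems. They analyze two methods for making the dual gradient small. The first, {\tt R-RRMA-AC-SA$^2$}, requires $\delta=0$. The second, {\tt SSTM\_sc}, admits a bias that is smaller than the target gradient norm by a power of the condition number. They also hypothesize that the bias level in their decentralized bounds cannot be improved beyond polylogarithmic factors. This leads to our question: how much bias can be tolerated in \eqref{eq:problem}, and at what cost?

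\subsection{Contributions}
Below, $\kappa$ is the condition number defined in \eqref{eq:kappa}.
\begin{itemize}
\item \textbf{A polynomial lower bound caused by bias.} Let $\delta\le\e$, $\sigma\ge60\e$, and let $\kappa$ exceed an absolute constant. In high dimension every randomized method needs $\Omega\big(\sigma^2\e^{-2}\log^2\!\kappa\cdot\kappa^{\delta^2/(100\e^2)}\big)$ calls (Theorem~\ref{thm:lower}). Thus no fixed positive ratio $\delta/\e$ is compatible with the rate $\tO(\e^{-2})$ for smooth convex functions. The main tool is a new convex function on a binary tree.
\item \textbf{A method with an exponent of the same order.} For every integer $1\le P\le\log\kappa$ with $P\delta^2<\e^2$ we give a method with statistical term $O(P^2\kappa^{1/P}\sigma^2/\e^2)$, where the constant depends only on $1-P\delta^2/\e^2$ (Theorem~\ref{thm:upper}). This covers every $\delta<\e$. When the statistical term dominates, the two bounds show that the bias is free, up to a constant factor, exactly for $\delta=O(\e/\sqrt{\log\kappa})$.
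\item \textbf{The admissible bias of dual decentralized methods.} For $L$-smooth and $\mu$-strongly convex local functions we reach expected objective gap $\e$ with a nearly optimal number of communication rounds and with bias of order $\sqrt{\e/(L\log(4L/\mu))}$ at each node (Corollary~\ref{cor:primal}). This level depends neither on the size nor on the condition number of the network.
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:notation} fixes the model. Section~\ref{sec:bounds} states the main theorem and compares it with known bounds. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and the upper bound. Section~\ref{sec:decentralized} treats decentralized problems, and Section~\ref{sec:discussion} discusses limitations and open questions. The longer proofs are in the appendix.

\section{Notation and Definitions}\label{sec:notation}
We write $\la\cdot,\cdot\ra$ and $\|\cdot\|_2$ for the Euclidean inner product and norm, and $\log$ for the binary logarithm. The notation $\tO(\cdot)$ hides polylogarithmic factors. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex, $\mu\ge0$, if it stays convex after subtracting $\frac\mu2\|\cdot\|_2^2$.

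\begin{definition}[Function class]
The class $\mathcal F(L,\mu,R)$ consists of the $L$-smooth and $\mu$-strongly convex functions $\psi:\R^n\to\R$, for all $n$, that have a minimizer $x^*$ with $\|x^*\|_2\le R$. Its condition number at accuracy $\e$ is
\begin{equation}\label{eq:kappa}
\kappa=\min\left\{\frac L\mu,\ \frac{LR}{\e}\right\}.
\end{equation}
\end{definition}

\begin{definition}[Oracle and complexity]
A $(\delta,\sigma)$-oracle answers a query $x$ with $\tnabla\psi(x,\xi)$, where $\xi$ is drawn afresh at each call and \eqref{eq:oracle} holds for all $x$. A method knows $L,\mu,R,\e,\delta,\sigma$ and $n$. Its queries and its output $\hat x$ are arbitrary measurable functions of the previous answers and of its own random seed. We denote by $Q^*$ the least $Q$ for which some method with at most $Q$ calls guarantees $\EE\|\nabla\psi(\hat x)\|_2^2\le\e^2$ for every $\psi\in\mathcal F(L,\mu,R)$ and every $(\delta,\sigma)$-oracle.
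\end{definition}

A \emph{batch} is a group of calls at the same point whose answers are averaged.

\section{Complexity Bounds for Making the Gradient Small}\label{sec:bounds}
Table~\ref{tab:bounds} lists the known and the new bounds for $\mu=0$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Oracle & Source & \# of oracle calls\\ \hline
$\delta=\sigma=0$ & \cite{carmon2,lan} & $\Theta(\sqrt\kappa)$\\ \hline
$\delta=0$ & \cite{foster} & $O\left(\sqrt\kappa\log\kappa+\frac{\sigma^2}{\e^2}\log^3\frac\sigma\e\right)$\\ \hline
$\delta=0$ & \cite{foster} & $\Omega\left(\sqrt\kappa+\frac{\sigma^2}{\e^2}\log\kappa\right)$\\ \hline
$\delta\le\e/2$ & Corollary~\ref{cor:upper} & $O\left(\kappa^{1/2+\delta^2/\e^2}\log\kappa+\frac{\sigma^2}{\e^2}\log^2\!\kappa\cdot\kappa^{2\delta^2/\e^2}\right)$\\ \hline
$\delta\le\e$, $\sigma\ge60\e$ & Theorem~\ref{thm:lower} & $\Omega\left(\frac{\sigma^2}{\e^2}\log^2\!\kappa\cdot\kappa^{\delta^2/(100\e^2)}\right)$\\ \hline
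\end{tabular}
\caption{Bounds for problem \eqref{eq:problem} on $\mathcal F(L,0,R)$, where $\kappa=LR/\e$ is large.}
\label{tab:bounds}
\end{table}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$, $0\le\delta\le\e/2$ and $\sigma^2/\e^2\ge\sqrt\kappa\log(LR/\e)$, then
\begin{equation*}
c\,\frac{\sigma^2}{\e^2}\log^2\!\kappa\cdot\kappa^{\frac{\delta^2}{100\e^2}}\ \le\ Q^*\ \le\ C\,\frac{\sigma^2}{\e^2}\log^2\!\kappa\cdot\kappa^{\frac{2\delta^2}{\e^2}}.
\end{equation*}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:lower} and Corollary~\ref{cor:upper}. The assumption on $\sigma$ gives $\sigma\ge60\e$ and makes the statistical term in Corollary~\ref{cor:upper} the larger one.
\end{proof}

For fixed $L,R,\sigma$ and $\mu=0$, the assumptions on $\kappa$ and $\sigma$ hold for all small $\e$. The bias then changes the exponent of $1/\e$.

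\begin{corollary}
Fix $L,R,\sigma>0$ and $\mu=0$, and let $\e\to0$.
\begin{enumerate}
\item If $\delta=\alpha\e$ with a fixed $\alpha\in(0,1)$, then $Q^*=\Omega\big(\e^{-2-\alpha^2/100}\big)$ and $Q^*=O\big(\e^{-2-1/P}\big)$, where $P=\lceil\alpha^{-2}\rceil-1$. Note that $1/P\le\alpha^2/(1-\alpha^2)$.
\item If $\delta=\delta(\e)\le\e/2$, then $Q^*$ has the same order as for $\delta=0$ if and only if $\delta=O\big(\e/\sqrt{\log(1/\e)}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, and the second from Theorem~\ref{thm:main}.
\end{proof}

\section{Small Gradients with a Biased Oracle: Lower Bound}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0\le\delta\le\e$, $\sigma\ge60\e$, and let $n$ be sufficiently large. For every method that makes at most
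\[
c\,\frac{\sigma^2}{\e^2}\log^2\!\kappa\cdot\kappa^{\frac{\delta^2}{100\e^2}}
\]
calls, there are $\psi\in\mathcal F(L,\mu,R)$ on $\R^n$ and a $(\delta,\sigma)$-oracle such that $\|\nabla\psi(\hat x)\|_2\ge1.05\,\e$ with probability at least $0.99$. The answers of this oracle lie within distance $\sigma$ of their mean almost surely.
\end{theorem}

The conclusion implies $\EE\|\nabla\psi(\hat x)\|_2^2>\e^2$. Since the noise is bounded, the theorem also holds under the light-tail assumption of \cite{gdg}.

The proof uses several standard devices: a maximum of affine functions that reveals its directions one at a time \cite{ny}, local smoothing \cite{guzman}, a random rotation \cite{woodworth,carmon1}, and noise that slows down the discovery of directions \cite{arjevani}. The difficulty is that a convex chain usually has points with small gradient, because the gradients seen during a window of time are nearly orthogonal and their average is short.

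We use the bias against such averaging. To every dyadic time interval, on $q$ different scales, we attach a direction with weight $\delta/\sqrt q$. It is present in the gradients during that interval, and the oracle hides it until the interval is over. Only $q$ directions are hidden at once, so the bias is $\delta$. A vector of norm $\e$ can contain only $O(q\e^2/\delta^2)$ of these directions with a constant fraction of their weight. We arrange that each of them reduces the remaining gap by only a constant factor. A chain of length $2^q$ then fits into $\log\kappa=O(q\e^2/\delta^2)$. The main issue is to do this with a convex function.

\subsection{A Convex Function on a Binary Tree}
Consider the complete binary tree of depth $d$ with leaves $1,\dots,N$, $N=2^d$. We identify a node with the interval of leaves below it. Relative to a leaf $t$, every node lies \emph{before} $t$, \emph{contains} $t$, or lies \emph{after} $t$. Let $\Left(I)$ be the set of left siblings of $I$ and of its ancestors. These nodes partition the leaves that precede $I$.

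Let $u=(u_I)$ assign a number in $[0,1]$ to every node. Put
\begin{equation}\label{eq:pi}
\pi_I=\frac{u_I^2}{16}\ \text{ for a leaf},\qquad
\pi_I=\frac{\max\{u_I^2,\ \pi_{I'}\pi_{I''}\}}{16}\ \text{ for a node with children } I',I'',
\end{equation}
and define
\begin{equation*}
D_I=\prod_{J\in\Left(I)}\pi_J,\qquad H(u)=\sum_I4^{-\mathrm{depth}(I)}\,D_I\exp(u_I^2).
\end{equation*}
The products $D_I$ are not convex, but the factors $\exp(u_I^2)$ compensate for this in the sum. Call a node \emph{heavy} if $u_I<1/2$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item $H$ is continuous, convex and non-decreasing in every coordinate, and $0\le H\le6$.
\item If $u^\circ$ agrees with $u$ on the nodes before a leaf $t$ and vanishes on the nodes containing $t$, then $H(u)-H(u^\circ)\ge4^{-d}D_t(u)\,u_t^2$.
\item If no leaf is heavy and at most $\bar n$ nodes are heavy, then $D_N(u)\ge2^{-6d-10\bar n}$.
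\end{enumerate}
\end{lemma}

We now fix the parameters. Take $\kappa_0=2^{400}$, $T=\log\kappa$, and
\begin{equation}\label{eq:params}
p=\left\lfloor\log\frac T{200}\right\rfloor,\quad q=\left\lfloor\frac{\delta^2T}{100\e^2}\right\rfloor,\quad d=2p+q,\quad \delta_0=\frac{2\delta}{5\e},\quad s=\frac{\delta_0}{\sqrt q},
\end{equation}
with $s=0$ if $q=0$. The nodes of depth less than $p$ are \emph{top} nodes. The next $q$ levels form the set $\cM$ of \emph{middle} nodes. All other nodes, including the leaves, are \emph{bottom} nodes. The middle levels produce the power of $\kappa$ in the theorem, and the remaining levels produce $\log^2\kappa$.

Let $w$ be a vector with entries in $[0,1]$, indexed by the leaves and the middle nodes. Set
\[
|w|^2=\sum_{t=1}^Nw_t^2+s^2\sum_{I\in\cM}w_I^2,\qquad
u_I(w)=\begin{cases}0,&I\text{ top},\\ 1-w_I,&I\text{ middle},\\ \max\{0,\,1-\sum_{t\in I}w_t\},&I\text{ bottom},\end{cases}
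\]
and $\widehat H(w)=H(u(w))$. Let $w^{[t]}$ be the vector that agrees with $w$ before $t$, equals $1$ on the leaf $t$ and on the middle nodes containing $t$, and equals $0$ after $t$. Finally, put
\[
\bar n=3\cdot2^p+\frac T{16},\qquad \Delta=2^{-8d-10\bar n-2}.
\]

\begin{lemma}\label{lem:gap}
The function $\widehat H$ is convex, and $\widehat H(w)\ge\widehat H(w^{[t]})$ for all $w$ and $t$. If $|w|\le1/2$, then $\widehat H(w)\ge\widehat H(w^{[N]})+\Delta$.
\end{lemma}
\begin{proof}
Each $u_I(w)$ is convex, so convexity follows from Lemma~\ref{lem:tree}(1). The vector $u(w^{[t]})$ agrees with $u(w)$ before $t$ and vanishes on the nodes containing $t$. Hence Lemma~\ref{lem:tree}(2) gives the first inequality.

Let $|w|\le1/2$. Then no leaf is heavy. There are fewer than $2^p$ top nodes. If $q\ge1$, the number of heavy middle nodes is at most $4\sum_Iw_I^2\le q/\delta_0^2\le T/16$. By the Cauchy--Schwarz inequality, the number of heavy bottom nodes with $2^j$ leaves is at most $4\cdot2^j\sum_tw_t^2\le2^j$, where $1\le j\le p$. So at most $\bar n$ nodes are heavy. It remains to apply parts (2) and (3) of Lemma~\ref{lem:tree} with $u_N\ge1/2$.
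\end{proof}

\subsection{The Hard Function}
Let $b$ be the largest even integer not exceeding $\sigma^2/(1600\e^2)$, so $b\ge2$. A vector $X\in\R^{n_0}$, $n_0=Nb+|\cM|$, consists of a block $X_t\in\R^b$ for each leaf and a number $X_I$ for each middle node. Define
\[
\Lambda(w,X)=\sum_{t=1}^Nw_t\max_{\omega\in\Omega}\la\omega,X_t\ra+s\sum_{I\in\cM}w_IX_I,\qquad
\Omega=\Big\{\omega\in\big[0,\tfrac2{\sqrt b}\big]^b:\ \sum_j\omega_j=\sqrt b\Big\}.
\]
The maximum over $\Omega$ is a multiple of the sum of the $b/2$ largest entries of $X_t$. It can be negative only if more than half of the entries are non-zero. Put $\gamma=\Delta/(4N)$, $\cW_t=\{w^{[t]}:|w|\le1/2\}$ and
\begin{equation*}
F_t(X)=\max_{w\in\cW_t}\big\{\Lambda(w,X)-\widehat H(w)\big\},\qquad F(X)=\max_{1\le t\le N}\{F_t(X)-\gamma t\}.
\end{equation*}
We have $\|\omega\|_2^2\le2$ on $\Omega$, so $\Lambda(w,\cdot)$ is $\sqrt2|w|$-Lipschitz. On $\cW_t$ we have $|w|^2\le\frac14+1+\delta_0^2\le2$. Thus $F_t$ and $F$ are convex and $2$-Lipschitz, and $F(0)\le0$.

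Let $\Phi$ be the Moreau envelope with parameter $\lambda=\gamma/16$ (see Appendix~\ref{app:basic}) of the $3$-Lipschitz function $(X,r)\mapsto\max\{F(X),\,3r-400\}$. For a matrix $U\in\R^{n\times n_0}$ with orthonormal columns, the hard function is
\begin{equation*}
\psi_U(x)=\Phi\big(U^\top x,\,r(x)\big)+2^{-9}\|x\|_2^2,\qquad r(x)=\sqrt{1+\|x\|_2^2}.
\end{equation*}
The piece $3r-400$ makes distant queries uninformative.

We say that $X$ \emph{has progress at most $t$} if $X_t$ has at most $b/2$ non-zero entries, all later blocks vanish, and $X_I=0$ for every middle node that is not before $t$.

\begin{lemma}\label{lem:chain}
If $X$ has progress at most $t$, then for every $r$ the vector $\nabla_X\Phi(X,r)$ vanishes on all blocks and middle nodes after $t$.
\end{lemma}

\begin{lemma}\label{lem:large}
If $U^\top x$ vanishes on block $N$ and on the middle nodes containing $N$, then $\|\nabla\psi_U(x)\|_2^2\ge3/16$.
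\end{lemma}

\subsection{The Biased Oracle}
Fix a grid step $\tau\in(0,(n_0+1)^{-1/2}]$ such that $s$ is an integer multiple of $\tau$. Given $(X,r)$, start from the vector $\nabla\Phi(X,r)\in\R^{n_0+1}$ and transform it as follows.
\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,b\}$. In every block multiply the $j$-th entry by $b$ and set the other entries to zero.
\item Round every coordinate, independently and without bias, to one of the two neighbouring points of $\tau\mathbb Z$. Grid points, including zero, are left unchanged.
\item On each of the $q$ middle levels set the rightmost non-zero entry, if there is one, to zero.
\end{enumerate}
Denote the law of the result $(a,a_r)$ by $\cK(X,r)$. On a query $x$ the oracle draws $(a,a_r)$ from $\cK(U^\top x,r(x))$ and returns
\begin{equation}\label{eq:answer}
Ua+a_r\frac{x}{r(x)}+2^{-8}x .
\end{equation}

\begin{lemma}\label{lem:oracle}
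\begin{enumerate}
\item The answer \eqref{eq:answer} has bias at most $\delta_0$ and lies within $16\sqrt b$ of its mean.
\item If $X$ has progress at most $t$, then $a$ is supported on the blocks $1,\dots,t$ and on the middle nodes before $t$. It has at most one non-zero entry in each block.
\item The total variation distance between $\cK(X,r)$ and $\cK(X',r)$ is at most $C_0\|X-X'\|_2$, where $C_0$ does not depend on $n$. If $r\ge401$ and $\|X\|_2\le r$, then $\nabla\Phi(X,r)=(0,3)$.
\end{enumerate}
\end{lemma}

Thus a method spends $b/2$ calls on each leaf, and the gradient stays large until the last leaf is reached. Appendix~\ref{app:lower} proves the lemmas and makes this argument rigorous for arbitrary randomized methods.

\section{Small Gradients with a Biased Oracle: Upper Bound}\label{sec:upper}
Our method is an inexact proximal point method \cite{rockafellar} with decreasing stepsizes. Solving a sequence of increasingly regularized problems is the idea of \cite{allenzhu,foster,lan}, where the errors of the subproblems are added by the triangle inequality. We show that they can be added in squares. Moreover, a stage that divides the stepsize by an arbitrary factor $\rho$ adds only about $\delta^2$ to the squared gradient norm, provided that it makes on the order of $\rho$ steps and stops at a random one. Random stopping is borrowed from non-convex optimization \cite{ghadimi}.

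\subsection{Strongly Convex Subproblems}
The subproblems are solved by Nesterov's constant-step scheme \cite{nesterovbook} with averaging, batching and restarts (Algorithm~\ref{alg:agm}). These ingredients are standard. We give a proof because the constant in front of $\delta^2$ affects the final exponent.

\begin{algorithm}[ht]
\caption{Restarted accelerated gradient method {\tt R-AGM}$(\phi,x)$}
\label{alg:agm}
\begin{algorithmic}[1]
\REQUIRE $\mu_\phi$-strongly convex and $L_\phi$-smooth function $\phi$, point $x$, parameters $\eta,\nu,J$
\STATE $\beta=\eta\sqrt{\mu_\phi/L_\phi}$, \ $K_\phi=\lceil4/(\eta\beta)\rceil$
\FOR{$i=1,\dots,J$}
\STATE $y^0=z^0=x$, \ $r_i=1+\lfloor6\cdot2^{i-J}\beta\sigma^2/\nu^2\rfloor$
\FOR{$k=0,\dots,K_\phi-1$}
\STATE $\tilde y=(y^k+\beta z^k)/(1+\beta)$; let $g$ be the average of $r_i$ oracle answers for $\phi$ at $\tilde y$
\STATE $y^{k+1}=\tilde y-\beta^2g/\mu_\phi$, \ $z^{k+1}=(1-\beta)z^k+\beta\tilde y-\beta g/\mu_\phi$
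\ENDFOR
\STATE $x\leftarrow(y^0+\dots+y^{K_\phi-1})/K_\phi$
\ENDFOR
\ENSURE $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:agm}
Let $0<\eta\le1/12$, $\nu>0$, and let $\phi$ have a $(\delta,\sigma)$-oracle and minimizer $x_\phi^*$. The output $x^+$ of Algorithm~\ref{alg:agm} satisfies
\[
\mu_\phi^2\,\EE\|x^+-x_\phi^*\|_2^2\le\eta^J\mu_\phi L_\phi\|x-x_\phi^*\|_2^2+(1+6\eta)\delta^2+\nu^2 .
\]
The algorithm uses $JK_\phi\le5J\eta^{-2}\sqrt{L_\phi/\mu_\phi}$ batches and at most $JK_\phi+60\sigma^2/(\eta\nu^2)$ calls.
\end{lemma}

\subsection{Multistage Proximal Point Method}
The analysis rests on the following deterministic inequality.

\begin{lemma}\label{lem:energy}
Let $\psi$ be convex and differentiable, and let $z^0,x^0,\dots,x^{l-1}$ be arbitrary points. For $k=1,\dots,l$ and $h_k>0$ put
\[
z^k=\argmin_z\Big\{\psi(z)+\frac1{2h_k}\|z-x^{k-1}\|_2^2\Big\}.
\]
Write $g^k=\nabla\psi(z^k)$ and $e^k=x^k-z^k$. Then for every integer $0\le S<l$
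\begin{equation*}
\sum_{k=S+1}^lh_k\left(\|g^k\|_2^2-\|g^0\|_2^2\right)\le\sum_{k=1}^l\frac{\|e^{k-1}\|_2^2}{h_k}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $i$ minimize $\|g^k\|_2$ over $0\le k\le S$. The convex function $\hat\psi=\psi-\la g^i,\cdot\ra$ attains its minimum at $z^i$, and $z^{k-1}-z^k=h_kg^k-e^{k-1}$. Therefore
\[
0\ge\hat\psi(z^i)-\hat\psi(z^l)=\sum_{k=i+1}^l\big(\hat\psi(z^{k-1})-\hat\psi(z^k)\big)\ge\sum_{k=i+1}^l\la g^k-g^i,\,h_kg^k-e^{k-1}\ra .
\]
Twice the $k$-th term on the right equals
\[
h_k\big(\|g^k\|_2^2-\|g^i\|_2^2\big)+h_k\Big\|g^k-g^i-\frac{e^{k-1}}{h_k}\Big\|_2^2-\frac{\|e^{k-1}\|_2^2}{h_k}.
\]
Hence $\sum_{k>i}h_k(\|g^k\|_2^2-\|g^i\|_2^2)\le\sum_{k=1}^l\|e^{k-1}\|_2^2/h_k$. The terms with $k\le S$ on the left are non-negative, and $\|g^i\|_2\le\|g^0\|_2$.
\end{proof}

\begin{algorithm}[ht]
\caption{Multistage proximal point method {\tt MS-PPM}}
\label{alg:ppm}
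\begin{algorithmic}[1]
\REQUIRE number of stages $P$, slack $\theta\in(0,1]$
\STATE $\eta=\theta/12$, \ $\rho=(\kappa/\eta)^{1/P}$, \ $S=\lceil\log\rho\rceil$, \ $K=\lceil4\rho/\eta\rceil$, \ $\nu^2=\eta\e^2/P$
\STATE Let $J$ be the least integer with $\eta^{J-1}\le\min\left\{\frac1{12P^2(S+K)(1+\kappa)},\ \frac{\e^2}{L^2R^2}\right\}$
\STATE $x=0$, \ $h=\kappa/L$; if $\mu>\e/R$, then $x\leftarrow{}${\tt R-AGM}$(\psi,0)$
\FOR{$j=1,\dots,P$}
\STATE Draw $k_j$ uniformly from $\{1,\dots,K\}$
\FOR{$k=1,\dots,S+k_j$}
\STATE $h_k=\max\{2^{-k}h,\ h/\rho\}$, \ $\phi=\psi+\frac1{2h_k}\|\cdot-x\|_2^2$, \ $\mu_\phi=1/h_k$, \ $L_\phi=L+1/h_k$
\STATE $x\leftarrow{}${\tt R-AGM}$(\phi,x)$
\ENDFOR
\STATE $h\leftarrow h/\rho$
\ENDFOR
\ENSURE $\hat x=x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\psi\in\mathcal F(L,\mu,R)$ have a $(\delta,\sigma)$-oracle. Let $P$ be an integer with $1\le P\le\log\kappa$ and $P\delta^2\le(1-\theta)\e^2$, where $\theta\in(0,1]$. Then Algorithm~\ref{alg:ppm} returns $\hat x$ with $\EE\|\nabla\psi(\hat x)\|_2^2\le\e^2$. It uses
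\[
B=O\left(\theta^{-4}\kappa^{\frac12+\frac1{2P}}\log\frac{LR}\e\right)\ \text{batches and}\quad
B+O\left(\theta^{-4}P^2\kappa^{\frac1P}\frac{\sigma^2}{\e^2}\right)\ \text{calls}.
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
If $\kappa\ge2$ and $\delta\le\e/2$, then $\EE\|\nabla\psi(\hat x)\|_2^2\le\e^2$ can be achieved with
\[
B=O\left(\kappa^{\frac12+\frac{\delta^2}{\e^2}}\log\frac{LR}\e\right)\ \text{batches and}\quad
B+O\left(\frac{\sigma^2}{\e^2}\log^2\!\kappa\cdot\kappa^{\frac{2\delta^2}{\e^2}}\right)\ \text{calls}.
\]
\end{corollary}
\begin{proof}
Take $\theta=1/4$ and $P=\lfloor\min\{\log\kappa,\ 3\e^2/(4\delta^2)\}\rfloor$. If the minimum is attained at the first term, then $\kappa^{1/P}\le4$. Otherwise $P\ge\e^2/(2\delta^2)$, because $3\e^2/(4\delta^2)\ge3$.
\end{proof}

\section{Applications to Decentralized Distributed Optimization}\label{sec:decentralized}
Consider a connected network of $m$ nodes that minimizes $f(x)=\frac1m\sum_{k=1}^mf_k(x)$. Each $f_k$ is $L$-smooth and $\mu$-strongly convex on $\R^n$, $\mu>0$, and $\|\nabla f_k(x^*)\|_2\le M$ at the minimizer $x^*$ of $f$. Let $\chi$ be the ratio of the largest to the smallest positive eigenvalue of the Laplacian matrix. Let $\varphi_k$ be the convex conjugate of $f_k$ and
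\[
x_k(v)=\nabla\varphi_k(v)=\argmin_x\{f_k(x)-\la v,x\ra\}.
\]
Node $k$ has a $(\delta_\varphi,\sigma_\varphi)$-oracle for $\varphi_k$. For multipliers $\mathbf v=(v_1,\dots,v_m)$ with $\sum_kv_k=0$ define the residual by
\[
\res(\mathbf v)^2=\frac1m\sum_{k=1}^m\|x_k(v_k)-\bar x\|_2^2,\qquad \bar x=\frac1m\sum_{k=1}^mx_k(v_k).
\]

\begin{theorem}\label{thm:decentralized}
Let $\bar\kappa=4L/\mu$, $\e_r>0$ and $\alpha=2\delta_\varphi/\e_r\le1/2$. There is a decentralized method that finds $\mathbf v$ with $\EE\res(\mathbf v)^2\le\e_r^2$ using $\tO\big(\sqrt\chi\,\bar\kappa^{1/2+\alpha^2}\big)$ communication rounds and
\[
\tO\big(\bar\kappa^{1/2+\alpha^2}\big)+O\left(\frac{\sigma_\varphi^2}{\e_r^2}\log^2\!\bar\kappa\cdot\bar\kappa^{2\alpha^2}\right)\quad\text{calls per node}.
\]
Conversely, let $\sigma_\varphi\ge120\e_r$ and let $L/\mu$, $M$ and $n$ be large enough. Then already for $m=2$, and with unlimited communication, this task requires $\Omega\big(\sigma_\varphi^2\e_r^{-2}\log^2\!\bar\kappa\cdot\bar\kappa^{\alpha^2/1600}\big)$ calls.
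\end{theorem}

\begin{corollary}\label{cor:primal}
Suppose that
\begin{equation}\label{eq:biaslevel}
\delta_\varphi\le\frac14\sqrt{\frac{\e}{L\log(4L/\mu)}} .
\end{equation}
Then the nodes can compute a common point $\hat x$ with $\EE f(\hat x)-f(x^*)\le\e$ using $\tO\big(\sqrt{\chi L/\mu}\big)$ communication rounds and $\tO\big(\sqrt{L/\mu}+L\sigma_\varphi^2/\e\big)$ calls per node.
\end{corollary}

The number of rounds matches the lower bound of \cite{scaman} up to logarithms. For the same number of rounds, \cite[Table~6]{gdg} requires $\delta_\varphi=\tO\big(\e/(M\sqrt{m\chi})\big)$, and \cite[Section~7]{gdg} hypothesizes that this level is optimal up to polylogarithmic factors. The level \eqref{eq:biaslevel} is larger by the factor $M\sqrt{m\chi/(L\e)}$, up to logarithms. By Markov's inequality, the hypothesis therefore fails for smooth strongly convex problems at any fixed confidence level.

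\section{Discussion}\label{sec:discussion}
Lemma~\ref{lem:agm} shows that for the distance to the minimizer the bias only sets a floor. Theorem~\ref{thm:lower} shows that for the gradient norm it also multiplies the cost of the noise. In particular, recursive regularization cannot be made robust to a bias proportional to $\e$ while keeping its polylogarithmic statistical overhead.

For dual methods, our lower bound concerns a single multiplier whose exact primal response is nearly feasible. It does not apply to methods that only return an averaged primal point, such as {\tt SPDSTM} from \cite{gdg}.

The lower bound is a worst-case statement in high dimension. Its constants, including $\kappa_0$, are large and have not been optimized. The oracle returns no function values, and a sample $\xi$ cannot be reused at a second point.

\subsection{Possible Extensions}
\begin{itemize}
\item As $\alpha=\delta/\e\to0$, the exponent of $\kappa$ lies between $\alpha^2/100$ and $(1+o(1))\alpha^2$. We do not determine the exact constant.
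\item We do not claim that the number of batches in Theorem~\ref{thm:upper} is optimal. This is why Theorem~\ref{thm:main} is stated for the noise-dominated regime.
\item It is natural to ask whether storing and reusing samples, as in sample average approximation, removes the polynomial factor.
\end{itemize}

\appendix

\section{Basic Facts}\label{app:basic}
\paragraph{Moreau envelope.} Let $G$ be convex and $M$-Lipschitz. Put $G_\lambda(v)=\min_{v'}\{G(v')+\|v-v'\|_2^2/(2\lambda)\}$, and call the minimizer $\hat v$ the proximal point of $v$. Then $G_\lambda$ is convex and $1/\lambda$-smooth, and
\[
\nabla G_\lambda(v)=\frac{v-\hat v}\lambda\in\partial G(\hat v),\qquad\|v-\hat v\|_2\le\lambda M,\qquad G(\hat v)\le G_\lambda(v)\le G(v).
\]

\paragraph{Maximum of affine functions.} The subdifferential of the maximum of a compact family of affine functions is the convex hull of the slopes of the functions that attain the maximum.

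\paragraph{Chebyshev acceleration \cite{scaman}.} For a connected graph there is a polynomial of degree $O(\sqrt\chi)$ in the Laplacian matrix that has the same kernel and whose other eigenvalues lie in $[1/4,1]$.

\paragraph{Diameter \cite{chung}.} A connected graph with $m\ge2$ nodes has diameter $O(\sqrt\chi\log m)$.

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:tree}}
Write $a_I=4^{-\mathrm{depth}(I)}$. The total weight of the subtree rooted at $I$ is at most $2a_I$.

\emph{Part 1.} Continuity and monotonicity are clear from \eqref{eq:pi}. Since all $\pi_I\le1$, we have $H\le2\exp(1)\le6$.

To prove convexity, consider a rule $c$ that chooses at every internal node one of the two arguments of the maximum in \eqref{eq:pi}. Let $\pi^c_I$, $D_I^c$ and $H^c$ be the resulting quantities. By induction $\pi_I^c\le\pi_I$, with equality at all nodes for the rule that always chooses the larger argument. Hence $H=\max_cH^c$, and it suffices to show that each $H^c$ is convex. By continuity we may assume that all $u_I>0$.

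Each $D_I^c$ is a positive constant times $\prod_{J\in E(I)}u_J^2$, for some set $E(I)$ of nodes. Put $T_I=a_ID_I^c\exp(u_I^2)$ and differentiate twice along a direction $v$. Since $T_I''\ge T_I(\ln T_I)''$, we get
\begin{equation}\label{eq:hessian}
(H^c)''\ge\sum_IT_I\Big(2v_I^2-2\sum_{J\in E(I)}\frac{v_J^2}{u_J^2}\Big)=2\sum_Jv_J^2\Big(T_J-\sum_{I:\,J\in E(I)}\frac{T_I}{u_J^2}\Big).
\end{equation}

Fix $J$ and let $J\in E(I)$. Then $u_J$ occurs in $\pi_K^c$ for some $K\in\Left(I)$. The node $K$ lies $k\ge0$ levels above $J$, and $I$ belongs to the subtree of the right sibling of $K$. Since $\Left(I)$ contains $\Left(K)$ and $K$, we have $D_I^c\le D_K^c\pi_K^c$.

For $u_J$ to occur in $\pi_K^c$, the rule must choose the product at the $k$ nodes above $J$ on the path to $K$, and $\pi_J^c=u_J^2/16$. So $\pi_K^c$ equals $16^{-k-1}u_J^2$ times the product of $\pi^c$ over the siblings along this path. The left siblings, together with $\Left(K)$, form $\Left(J)$. The right siblings contribute factors at most $1$. Therefore
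\[
D_I^c\le16^{-k-1}u_J^2D_J^c .
\]
For a given $k$ the nodes $I$ have total weight at most $2\cdot4^ka_J$. It follows that
\[
\sum_{I:\,J\in E(I)}\frac{T_I}{u_J^2}\le2\exp(1)\,a_JD_J^c\sum_{k\ge0}\frac{4^k}{16^{k+1}}=\frac{\exp(1)}6\,a_JD_J^c\le T_J .
\]
Thus the right-hand side of \eqref{eq:hessian} is non-negative.

\emph{Part 2.} Going up from the leaf $t$ we see that $\pi_I(u^\circ)=0$ for every $I$ containing $t$. If $I$ is after $t$, then some node of $\Left(I)$ contains $t$, so $D_I(u^\circ)=0$. If $I$ is not after $t$, then $\Left(I)$ lies before $t$, so $D_I(u^\circ)=D_I(u)$, and $u_I^\circ\le u_I$. Hence no term of $H(u^\circ)$ exceeds the corresponding term of $H(u)$. At the leaf $t$ the difference is $4^{-d}D_t(u)(\exp(u_t^2)-1)\ge4^{-d}D_t(u)u_t^2$.

\emph{Part 3.} Let $n_J$ be the number of heavy nodes in the subtree of $J$. We show by induction that $\pi_J\ge2^{-6-10n_J}$. If $J$ is not heavy, then $\pi_J\ge2^{-6}$. If $J$ is heavy, then it is internal, and
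\[
\pi_J\ge2^{-4}\cdot2^{-12-10(n_J-1)}=2^{-6-10n_J}.
\]
It remains to multiply over the $d$ disjoint subtrees rooted at the nodes of $\Left(N)$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}
Let $t'>t$ and $w\in\cW_{t'}$. Then $w^{[t]}\in\cW_t$, and $\widehat H(w^{[t]})\le\widehat H(w)$ by Lemma~\ref{lem:gap}. At least $b/2$ entries of $X_t$ vanish, so $\max_{\omega\in\Omega}\la\omega,X_t\ra\ge0$. On all other coordinates where $w$ and $w^{[t]}$ may differ, $X$ vanishes. Since $w_t\le1$, we get $\Lambda(w,X)\le\Lambda(w^{[t]},X)$. Hence $F_{t'}(X)\le F_t(X)$.

The proximal point $(\hat X,\hat r)$ of $(X,r)$ satisfies $\|\hat X-X\|_2\le3\lambda$. As $12\lambda<\gamma$,
\[
F_{t'}(\hat X)-\gamma t'\le F_t(\hat X)+12\lambda-\gamma t'<F_t(\hat X)-\gamma t .
\]
So only the pieces with indices at most $t$ and the piece $3r-400$ can be active at the proximal point. Their slopes vanish after $t$.\qed

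\subsection{Proof of Lemma~\ref{lem:large}}
Put $X=U^\top x$ and $\phi(x)=\Phi(U^\top x,r(x))$. The function $\phi$ is convex, because $\Phi$ is convex and non-decreasing in $r$. Let $(\hat X,\hat r)$ be the proximal point of $(X,r(x))$.

The vector $0^{[N]}\in\cW_N$ satisfies $\Lambda(0^{[N]},X)=0$. Hence $\phi(x)\ge F(\hat X)\ge-6-\gamma N-6\lambda\ge-7$. Also $\phi(0)\le0$. By convexity $\la\nabla\phi(x),x\ra\ge-7$, and so
\begin{equation}\label{eq:split}
\|\nabla\psi_U(x)\|_2^2=\|\nabla\phi(x)+2^{-8}x\|_2^2\ge\|\nabla\phi(x)\|_2^2+2^{-16}\|x\|_2^2-\frac1{16}.
\end{equation}
This proves the lemma for $\|x\|_2\ge128$.

Let $\|x\|_2<128$. Then $\hat r\le130$ and $3\hat r-400<-7\le F(\hat X)$. Thus $\nabla\phi(x)=Ug$ with $g\in\partial F(\hat X)$. By \eqref{eq:split} it suffices to rule out $\|g\|_2\le1/2$.

Write $g$ as a convex combination, with weights $c_i$, of the slopes of active affine pieces with parameters $t_i$ and $w^i\in\cW_{t_i}$. Put $w=\sum_ic_iw^i$. The entries of block $t$ of $g$ sum to $\sqrt b\,w_t$, so this block has norm at least $w_t$. Also $g_I=sw_I$ for $I\in\cM$. Hence $|w|\le\|g\|_2$.

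Suppose that $\|g\|_2\le1/2$. Then $w^{[N]}\in\cW_N$. Since $\Lambda$ is linear in $w$ and $\widehat H$ is convex,
\[
\Lambda(w^{[N]},\hat X)-\widehat H(w^{[N]})-\gamma N\le F(\hat X)\le\sum_ic_i\big(\Lambda(w^i,\hat X)-\widehat H(w^i)\big)\le\Lambda(w,\hat X)-\widehat H(w).
\]
The assumption on $X$ gives $\Lambda(w,X)=\Lambda(w^{[N]},X)$. Both sides are $2$-Lipschitz in $X$, and $\|\hat X-X\|_2\le3\lambda$. Therefore $\widehat H(w)-\widehat H(w^{[N]})\le\gamma N+12\lambda<\Delta$. This contradicts Lemma~\ref{lem:gap}.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}
\emph{Part 1.} The vector $\nabla\Phi$ is a convex combination of $(0,3)$ and of slopes of the affine pieces of $F$. So for some $w$ with $|w|^2\le2$, its entries in block $t$ lie in $[0,2w_t/\sqrt b]$. Its middle entries lie in $[0,s]$, and its last entry lies in $[0,3]$.

Steps 1 and 2 preserve the mean, so without step 3 the answer would be unbiased. After rounding, the middle entries still lie in $[0,s]$. Step 3 removes at most $q$ of them, which is a vector of norm at most $s\sqrt q\le\delta_0$. This bounds the bias.

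After step 1 the blocks have total norm at most $2\sqrt{2b}\le3\sqrt b$. The middle entries, the last entry and the rounding add at most $2$, $3$ and $2$ to the norm of $Ua+a_rx/r(x)$. This norm is therefore at most $3\sqrt b+7\le8\sqrt b$, which gives the bound on the noise.

\emph{Part 2.} Steps 1 and 2 do not enlarge the support, and step 1 leaves at most one non-zero entry per block. By Lemma~\ref{lem:chain}, all entries after $t$ vanish. So on each middle level the entry of the node containing $t$ is either zero or the rightmost non-zero one. In the second case step 3 removes it.

\emph{Part 3.} The laws of the roundings of two numbers $y,y'$ are at total variation distance at most $|y-y'|/\tau$. Step 1 is linear for a fixed $j$, step 3 is deterministic, and $\nabla\Phi$ is Lipschitz. This gives $C_0$. If $r\ge401$ and $\|X\|_2\le r$, then at the proximal point $F(\hat X)\le2r+6\lambda<3r-9\lambda-400\le3\hat r-400$, so $\nabla\Phi(X,r)=(0,3)$.\qed

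\subsection{Proof of Theorem~\ref{thm:lower}}
We first work with $\psi_U$ and rescale at the end. Consider a method that makes $Q_0=(N-1)b/2$ calls; a method with fewer calls can be padded. Draw $U$ uniformly among the matrices with orthonormal columns.

\paragraph{An idealized interaction.} At any moment let $Z\subseteq\{1,\dots,n_0\}$ be the union of the supports of the vectors $a$ drawn so far. Write $X_Z$ for $X$ with the coordinates outside $Z$ set to zero. In the idealized interaction the oracle draws $(a,a_r)$ from $\cK((U^\top x)_Z,r(x))$ and still returns \eqref{eq:answer}.

Divide the calls into $N-1$ consecutive groups of size $b/2$. By induction and Lemma~\ref{lem:oracle}(2), during group $t$ the set $Z$ contains no coordinate of the blocks after $t$, and it contains only middle nodes before $t$. The number of its coordinates in block $t$ is at most the number of calls already made in this group. So every vector supported on $Z$ has progress at most $t$, and the induction continues. At the end, $Z$ avoids block $N$ and all middle nodes containing $N$.

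In the idealized interaction each draw depends on $U$ only through the columns indexed by the current $Z$. The answer involves only the columns indexed by the updated $Z$. Condition on the seed of the method, on all previous draws and on the columns in $Z$. By induction, the next query $x$ is then determined, and the other columns form a uniform orthonormal frame in the orthogonal complement of the known ones. Consequently, if $r(x)<401$,
\begin{equation}\label{eq:leak}
\EE\|U^\top x-(U^\top x)_Z\|_2\le\epsilon_n:=401\sqrt{\frac{n_0}{n-n_0}} .
\end{equation}
The same holds for the output $\hat x$.

If $r(\hat x)\ge401$, then $\nabla\psi_U(\hat x)=(3/r(\hat x)+2^{-8})\hat x$ has norm greater than $1$. Otherwise put $x'=\hat x-U\big(U^\top\hat x-(U^\top\hat x)_Z\big)$. Then $U^\top x'=(U^\top\hat x)_Z$, and Lemma~\ref{lem:large} gives $\|\nabla\psi_U(x')\|_2\ge\sqrt{3/16}>0.43$. The smoothness constant of $\psi_U$, computed below, does not depend on $n$. So \eqref{eq:leak} implies $\|\nabla\psi_U(\hat x)\|_2\ge0.42$ with probability tending to $1$ as $n\to\infty$.

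\paragraph{The real interaction.} Run both interactions with the same $U$ and the same seed, and couple the draws maximally as long as they agree. By Lemma~\ref{lem:oracle}(3), a query with $r(x)\ge401$ has the same law of the answer in both. For the other queries we use the Lipschitz bound of that lemma and \eqref{eq:leak}. The interactions ever differ with probability at most $Q_0C_0\epsilon_n$, which tends to $0$. Hence, for large $n$, the real output satisfies $\|\nabla\psi_U(\hat x)\|_2\ge0.42$ with probability at least $0.99$. By averaging, this holds for some fixed $U$.

\paragraph{Rescaling.} The map $x\mapsto(U^\top x,r(x))$ is $\sqrt2$-Lipschitz, and $\nabla r$ is $1$-Lipschitz. So $\psi_U$ is smooth with constant $2/\lambda+3+2^{-8}\le L_0:=4/\lambda=2^{9d+10\bar n+10}$. By \eqref{eq:params}, $p\le2^p/2$ and $\delta\le\e$,
\[
9d+10\bar n=18p+30\cdot2^p+9q+\frac{5T}8\le\frac{39T}{200}+\frac{9T}{100}+\frac{5T}8=0.91\,T .
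\]
Since $T\ge400$, we get $L_0\le2^{-12}\kappa$. The function $\psi_U$ is $2^{-8}$-strongly convex and $\|\nabla\psi_U(0)\|_2\le3$, so its minimizer has norm at most $2^{10}$.

Put $G=5\e/2$, $\ell=GL_0/L$ and $\psi(x)=G\ell\,\psi_U(x/\ell)$. Answer a query $x$ with $G$ times the answer \eqref{eq:answer} at $x/\ell$. Then $\psi$ is $L$-smooth and strongly convex with constant $2^{-8}L/L_0\ge L/\kappa\ge\mu$. Its minimizer has norm at most $2^{10}\ell\le\e\kappa/L\le R$. The bias is at most $G\delta_0=\delta$, the noise is at most $16G\sqrt b\le\sigma$, and $0.42\,G=1.05\,\e$. Finally,
\[
Q_0\ge\frac{Nb}4,\qquad b\ge\frac{\sigma^2}{3200\e^2},\qquad N=4^p2^q\ge\frac12\Big(\frac T{400}\Big)^2\kappa^{\frac{\delta^2}{100\e^2}},
\]
which gives the stated number of calls.\qed

\section{Missing Proofs from Section~\ref{sec:upper}}
\subsection{Proof of Lemma~\ref{lem:agm}}
In this proof $\mu$, $x^*$ and $\phi^*$ stand for $\mu_\phi$, $x_\phi^*$ and $\min\phi$. Consider one step $(y,z)\to(y^+,z^+)$ with batch size $r$. Write $g=\nabla\phi(\tilde y)+\zeta$ and $t=\beta^2/\mu\le1/(2L_\phi)$, and put
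\[
\bar z=(1-\beta)z+\beta\tilde y=\frac{z+\beta y}{1+\beta},\qquad V=\phi(y)-\phi^*+\frac\mu2\|z-x^*\|_2^2 .
\]
Smoothness and the convexity of the squared norm give
\begin{align*}
\phi(y^+)&\le\phi(\tilde y)-t\la\nabla\phi(\tilde y),g\ra+\tfrac t4\|g\|_2^2,\\
\tfrac\mu2\|z^+-x^*\|_2^2&\le\tfrac{(1-\beta)\mu}2\|z-x^*\|_2^2+\tfrac{\beta\mu}2\|\tilde y-x^*\|_2^2-\beta\la g,\bar z-x^*\ra+\tfrac t2\|g\|_2^2 .
\end{align*}
Since $(1-\beta)(\tilde y-y)+\beta(\tilde y-x^*)=\beta(\bar z-x^*)$, strong convexity gives
\[
\phi(\tilde y)\le(1-\beta)\phi(y)+\beta\phi^*+\beta\la\nabla\phi(\tilde y),\bar z-x^*\ra-\tfrac{\beta\mu}2\|\tilde y-x^*\|_2^2 .
\]
Adding the three inequalities and using $\la\zeta,g\ra-\frac14\|g\|_2^2\le\|\zeta\|_2^2$, we obtain
\[
V^+\le(1-\beta)V-\beta\la\zeta,\bar z-x^*\ra+t\|\zeta\|_2^2 .
\]
Given the past, $\|\EE\zeta\|_2\le\delta$ and $\EE\|\zeta\|_2^2\le\delta^2+\sigma^2/r$. Moreover,
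\[
\delta\|\bar z-x^*\|_2\le\frac{\delta^2}{2\mu}+\frac\mu2\|\bar z-x^*\|_2^2\le\frac{\delta^2}{2\mu}+\frac\mu2\|z-x^*\|_2^2+\beta(\phi(y)-\phi^*).
\]
Hence
\[
\EE V^+\le\EE V-\beta(1-\beta)\EE[\phi(y)-\phi^*]+\frac{\beta\delta^2}{2\mu}+\frac{\beta^2}\mu\Big(\delta^2+\frac{\sigma^2}r\Big).
\]

Let $G_i=2\mu\,\EE[\phi(x)-\phi^*]$ after restart $i$. At the start of a restart, $V\le2(\phi(x)-\phi^*)$. Sum the last display over the $K_\phi$ steps and apply Jensen's inequality. With $\beta\le\eta$ and $\beta K_\phi\ge4/\eta$ this yields
\[
G_i\le\frac1{1-\beta}\left(\frac{2G_{i-1}}{\beta K_\phi}+(1+2\beta)\delta^2+\frac{2\beta\sigma^2}{r_i}\right)\le\eta G_{i-1}+\frac{1+2\eta}{1-\eta}\delta^2+2^{J-i-1}\nu^2 .
\]
Unrolling and using $(1+2\eta)/(1-\eta)^2\le1+6\eta$, we get $G_J\le\eta^JG_0+(1+6\eta)\delta^2+\nu^2$. The error bound follows from $G_0\le\mu L_\phi\|x-x^*\|_2^2$ and $G_J\ge\mu^2\EE\|x^+-x^*\|_2^2$. Finally, $K_\phi\le5/(\eta\beta)$, and the number of calls is $K_\phi\sum_ir_i\le JK_\phi+12K_\phi\beta\sigma^2/\nu^2$.\qed

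\subsection{Proof of Theorem~\ref{thm:upper}}
Since $P\le\log\kappa$, we have $\rho\ge\kappa^{1/P}\ge2$. For the analysis, extend every stage to its full length $S+K$; the next stage still starts from step $S+k_j$. Within a stage we use the notation of Lemma~\ref{lem:energy} with $h_0=h$. The pair $(x^0,z^0)$ is the pair selected in the previous stage, whose stepsize was exactly $h$. In the first stage $z^0=x^*$ and $g^0=0$. Note that $h_{k-1}\le2h_k$ for all $k\ge1$.

\paragraph{The initial error.} We claim that in the first stage
\begin{equation}\label{eq:init}
\EE\|e^0\|_2^2\le h_0^2\e^2 .
\end{equation}
If $\mu\le\e/R$, then $h_0=R/\e$ and the claim is clear. Otherwise $h_0=1/\mu$, and Lemma~\ref{lem:agm} gives $\mu^2\EE\|e^0\|_2^2\le\eta^JL^2R^2+(1+6\eta)\delta^2+\nu^2\le(1-\theta+8\eta)\e^2\le\e^2$.

\paragraph{The errors of the proximal steps.} Put $\bar K=P(S+K)$ and $\omega=\eta/(12\bar KP)$. We have $\|x^{k-1}-z^k\|_2=h_k\|g^k\|_2$ and $Lh_k\le\kappa$. By Lemma~\ref{lem:agm}, the choice of $J$ and $\theta=12\eta$, every proximal step satisfies
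\begin{equation}\label{eq:step}
\frac{\EE\|e^k\|_2^2}{h_k^2}\le\omega\,\EE\|g^k\|_2^2+(1+6\eta)\delta^2+\nu^2\le\omega\,\EE\|g^k\|_2^2+(1-5\eta)\frac{\e^2}P .
\end{equation}
Lemma~\ref{lem:energy} for a single step gives $\|g^k\|_2^2\le\|g^{k-1}\|_2^2+4\|e^{k-1}\|_2^2/h_{k-1}^2$. With \eqref{eq:init} and \eqref{eq:step} we obtain
\[
\EE\|g^k\|_2^2\le(1+4\omega)\EE\|g^{k-1}\|_2^2+4\e^2 .
\]
These estimates hold conditionally on $k_1,\dots,k_P$. Every point is reached in at most $\bar K$ steps, and $4\omega\bar K\le1$. So $\EE\|g^k\|_2^2\le12\bar K\e^2$ throughout. Substituting this crude bound into \eqref{eq:step} gives
\begin{equation}\label{eq:errors}
\EE\|e^k\|_2^2\le(1-4\eta)h_k^2\frac{\e^2}P
\end{equation}
for every error except the initial one.

\paragraph{One stage.} We have $\sum_{k=1}^Sh_{k-1}^2/h_k\le2\sum_{k=1}^Sh_{k-1}\le4h$, and $h_{k-1}=h_k=h/\rho$ for $k>S$. Apply Lemma~\ref{lem:energy} with $l=S+K$ and take expectations. The index $k_j$ is uniform and independent of the extended stage. For $j\ge2$, \eqref{eq:errors} gives
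\[
\frac{Kh}\rho\left(\EE\|g^{S+k_j}\|_2^2-\EE\|g^0\|_2^2\right)\le\left(4h+\frac{Kh}\rho\right)(1-4\eta)\frac{\e^2}P .
\]
For $j=1$, by \eqref{eq:init}, the same holds with the extra term $2h\e^2$ on the right. Since $Kh/\rho\ge4h/\eta$, each stage increases $\EE\|g\|_2^2$ by at most $(1-3\eta)\e^2/P$, and the first stage adds a further $\eta\e^2/2$.

So the final proximal point $z$ satisfies $\EE\|\nabla\psi(z)\|_2^2\le(1-\frac52\eta)\e^2\le(1-\eta)^2\e^2$. The final stepsize is $\eta/L$, and \eqref{eq:errors} gives $L^2\EE\|\hat x-z\|_2^2\le\eta^2\e^2$. Smoothness and Minkowski's inequality yield $\EE\|\nabla\psi(\hat x)\|_2^2\le\e^2$.

\paragraph{The cost.} We have $\bar K\le6P\rho/\eta$ and $\rho\le\kappa^{1/P}/\eta$. Together with $2\le\kappa\le LR/\e$ this gives $J=O(\log(LR/\e))$. Stage $j$ starts with $Lh=\kappa\rho^{1-j}$. Summing geometric series, we find
\[
\sum_{\text{all steps}}\sqrt{1+Lh_k}=O\big(\eta^{-1}(P\rho+\sqrt{\rho\kappa})\big)=O\big(\eta^{-2}\kappa^{\frac12+\frac1{2P}}\big),
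\]
where we used $P\le2\cdot2^{(P-1)/2}\le2\kappa^{(P-1)/(2P)}$. By Lemma~\ref{lem:agm}, the number of batches is at most $5J\eta^{-2}$ times this sum, plus $5J\eta^{-2}\sqrt\kappa$ for the initial run. The remaining calls number at most $60(\bar K+1)\sigma^2/(\eta\nu^2)=O(\eta^{-4}P^2\kappa^{1/P}\sigma^2/\e^2)$.\qed

\section{Missing Proofs from Section~\ref{sec:decentralized}}
\subsection{Proof of Theorem~\ref{thm:decentralized}}
Let $\widehat W$ be the Chebyshev matrix from Appendix~\ref{app:basic}, acting blockwise on $\R^{mn}$, and let $A=\widehat W^{1/2}$. On the subspace $\operatorname{Im}A=\{\mathbf y:\sum_ky_k=0\}$ consider
\[
\Psi(\mathbf y)=\sum_{k=1}^m\varphi_k([A\mathbf y]_k).
\]
This function is $1/\mu$-smooth and $1/(4L)$-strongly convex. With $\mathbf v=A\mathbf y$ we have $\nabla\Psi(\mathbf y)=A\,(x_k(v_k))_{k=1}^m$, so $\|\nabla\Psi(\mathbf y)\|_2^2\ge m\res(\mathbf v)^2/4$. The minimizer satisfies $A\mathbf y^*=(\nabla f_k(x^*))_{k=1}^m$, so $\|\mathbf y^*\|_2\le2\sqrt mM$. One call at every node, followed by multiplication by $A$, is a $(\sqrt m\delta_\varphi,\sqrt m\sigma_\varphi)$-oracle for $\Psi$.

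Apply Corollary~\ref{cor:upper} with accuracy $\sqrt m\e_r/2$ and radius $2\sqrt m\max\{M,L\e_r\}$. The condition number is then $\bar\kappa$, and the ratio of bias to accuracy is $\alpha$. This gives $\EE\res(\mathbf v)^2\le\e_r^2$ and the number of calls.

All updates in Algorithms~\ref{alg:agm} and~\ref{alg:ppm} are linear combinations whose coefficients are known once the nodes share $k_1,\dots,k_P$. As in \cite{gdg,scaman}, we can therefore run them in the variables $\mathbf v=A\mathbf y$. Each batch needs one multiplication by $\widehat W$, that is, $O(\sqrt\chi)$ rounds.

For the converse, take $\psi$ from Theorem~\ref{thm:lower} with smoothness $1/\mu$, strong convexity $2/L$, accuracy $2\e_r$ and radius $L\e_r$. Its condition number is $L/(2\mu)$. Put $\varphi_2=\frac1{2L}\|\cdot\|_2^2$ and $\varphi_1=\psi-\varphi_2$. Their conjugates $f_1,f_2$ are $L$-smooth and $\mu$-strongly convex, and $\|\nabla f_k(x^*)\|_2\le L\e_r$. The function $\varphi_2$ is known, and an oracle for $\varphi_1$ is equivalent to one for $\psi$. For $\mathbf v=(v,-v)$,
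\[
2\res(\mathbf v)=\|x_1(v)-x_2(-v)\|_2=\|\nabla\psi(v)\|_2 .
\]
The ratio of bias to accuracy is $\alpha/4$, and Theorem~\ref{thm:lower} gives the claim.\qed

\subsection{Proof of Corollary~\ref{cor:primal}}
Apply Theorem~\ref{thm:decentralized} with $\e_r=\sqrt{\e/L}$. By \eqref{eq:biaslevel}, $\alpha^2\le1/(4\log\bar\kappa)$, so $\bar\kappa^{2\alpha^2}\le\sqrt2$. Write $x_k=x_k(v_k)$. Each node estimates $x_k$ from a batch of size $1+\lfloor2\sigma_\varphi^2/\e_r^2\rfloor$. The average $\hat x$ of these estimates is computed and distributed along a breadth-first spanning tree in $O(\sqrt\chi\log m)$ rounds. Then $\EE\|\hat x-\bar x\|_2^2\le\delta_\varphi^2+\e_r^2/2\le\e_r^2$.

Since $\nabla f_k(x_k)=v_k$, smoothness and convexity give
\[
f_k(\hat x)-f_k(x^*)\le\la v_k,\hat x-x^*\ra+\frac L2\|\hat x-x_k\|_2^2 .
\]
We average over $k$ and use $\sum_kv_k=0$ to obtain
\[
\EE f(\hat x)-f(x^*)\le\frac L2\,\EE\left[\|\hat x-\bar x\|_2^2+\res(\mathbf v)^2\right]\le L\e_r^2=\e ,
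\]
as required.\qed

\end{document}
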